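\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\Sigma_2^p}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Stability in Matching Games with Additive Externalities:\\
$\Sp$-Completeness under Neutral and Pessimistic Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game with additive externalities, every match has a value for every agent. Br\^{a}nzei, Michalak, Rahwan, Larson, and Jennings showed that it is NP-hard to decide whether such a game has a setwise stable matching when deviators are neutral or pessimistic. We prove that the problem is $\Sp$-complete under both attitudes, for many-to-many and for one-to-one matchings, even when all values lie in $\{-1,0,1\}$. For these values we also determine how many agents must experience externalities for $\Sp$-hardness to arise, assuming that the polynomial hierarchy does not collapse. The number is two for neutral many-to-many matchings, and one for pessimistic matchings of either kind. For neutral one-to-one matchings no constant suffices, although two agents are enough if large values are allowed.
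\end{abstract}

\section{Introduction}

Two-sided matching is a standard model of labour markets and admissions~\cite{GS}. Participants in these markets often care about matches other than their own: a firm, for instance, is affected by whom its rivals hire. Br\^{a}nzei \emph{et al.}~\cite{BMRLJ,BMRLJ13} proposed a succinct model of such externalities, in which each agent assigns a number to every possible match and adds up the numbers of the matches that form.

A group that contemplates a deviation in this model has to predict what the others will do. Neutral deviators expect no response, and pessimistic deviators expect the most harmful one. The first theorem of~\cite{BMRLJ} states that checking nonemptiness of the neutral stable set is NP-hard for many-to-many matchings, and the same bound is given there for pessimistic deviators and for one-to-one matchings. These results leave the exact complexity open. Since they are derived from \textit{Knapsack}, they also say nothing about games with small values.

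Our contribution is to show that all four problems are $\Sp$-complete, even with values in $\{-1,0,1\}$. Unless the polynomial hierarchy collapses, they are therefore in neither NP nor coNP, and cannot be translated in polynomial time into satisfiability or integer programming instances. Very few agents need to experience externalities. In the neutral many-to-many case two suffice (Theorem~\ref{thm:mn}), whereas with at most one the problem is coNP-complete for arbitrary values (Theorem~\ref{thm:conp}). In both pessimistic cases a single agent suffices (Theorems~\ref{thm:mp} and~\ref{thm:op}). In the neutral one-to-one case we obtain hardness either with values in $\{0,1\}$ and many such agents, or with large values and two of them. The two restrictions cannot be combined unless the hierarchy collapses (Theorems~\ref{thm:01}--\ref{thm:upper}).

\section{The Model}

We use the model of~\cite{BMRLJ}. The set of agents $N$ is the disjoint union of $M$ and $W$. A \emph{match} is a pair in $M\times W$, and a \emph{matching} is a set of matches. In the \emph{many-to-many} setting every set is allowed, while in the \emph{one-to-one} setting the matches must be disjoint.

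\begin{definition}[Matching Game with Additive Externalities]
A game $G=(M,W,\Pi)$ specifies a value $\Pi(e|z)$ for each match $e$ and agent $z$. The utility of $z$ in a matching $\A$ is $u(z,\A)=\sum_{e\in\A}\Pi(e|z)$.
\end{definition}

Values are integers, written in binary unless stated otherwise. The game has \emph{unit values} if all of them lie in $\{-1,0,1\}$. We call $z$ \emph{sensitive} if $\Pi(e|z)\neq0$ for some match $e$ of which $z$ is not an endpoint, and \emph{ordinary} otherwise.

\begin{definition}[Deviation and Reaction]
A \emph{deviation} from $\A$ consists of a coalition $B\subseteq N$ and a matching $\A'$ such that:
\begin{itemize}
\item each match in $\A'\setminus\A$ has both endpoints in $B$;
\item each match in $\A\setminus\A'$ has at least one endpoint in $B$;
\item each member of $B$ \emph{acts}, that is, is an endpoint of a match in $\A\sd\A'$.
\end{itemize}
Agents in $N\setminus B$ are \emph{outsiders}. A \emph{reaction} is a matching obtained from $\A'$ by deleting some matches that involve an outsider and adding some matches between outsiders.
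\end{definition}

\begin{definition}[Stable Set]
The \emph{neutral estimate} of $z\in B$ is $u(z,\A')$. Its \emph{pessimistic estimate} is its least utility over all reactions. Under a given attitude, a deviation \emph{blocks} $\A$ if every $z\in B$ has estimate at least $u(z,\A)$, with strict inequality for some member. The \emph{(setwise) stable set} consists of the matchings that no deviation blocks.
\end{definition}

Since $\A'$ is itself a reaction, every neutral stable matching is pessimistic stable. Both estimates are computable in polynomial time. For the pessimistic one, we optimize each match separately in the many-to-many setting, and compute a minimum-weight matching of the outsiders in the one-to-one setting. Hence all four nonemptiness problems are in $\Sp$, and only hardness has to be proved.

Our constructions use four kinds of match, named after their values for the two endpoints $s$ and $t$:
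\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & \emph{null} & \emph{gift} $s\to t$ & \emph{payment} $s\to t$ & \emph{barred}\\ \hline
value for $s$ & $0$ & $0$ & $-1$ & $-1$\\
value for $t$ & $0$ & $1$ & $1$ & $-1$\\ \hline
\end{tabular}
\end{center}
The values of a match for all other agents are zero unless specified. To \emph{toggle} a match is to form it if it is absent and to cut it if it is present.

We reduce from three $\Sp$-complete problems.
\begin{itemize}
\item \textit{Clique Interdiction} (\cite{Rutenburg}; see also \cite[Theorem 6]{GW}). Given a graph $H=(V,E)$ and integers $r,K\geq0$, is there a set $X\subseteq V$ with $|X|\leq r$ such that $H-X$ has no clique of size $K$?
\item \textit{Quantified Satisfiability}~\cite{Stockmeyer,Wrathall}. Given a 3-CNF formula $\varphi(x,y)$, is there an assignment $x$ such that $\varphi(x,y)$ is false for every $y$?
\item \textit{Quantified Subset Sum}~\cite{BKLPR}. Given integer vectors $\alpha,\gamma$ and an integer $T$, is there a $0/1$ vector $x$ such that $\alpha\cdot x+\gamma\cdot y\neq T$ for every $0/1$ vector $y$?
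\end{itemize}
In the first problem we write $V=\{1,\ldots,n\}$. We may assume $K\geq4$, since adding $r+1$ pairwise nonadjacent vertices, each adjacent to all of $V$, and increasing $K$ by one preserves the answer. We may also assume $r\leq n$ and $|E|\geq\binom K2$, as the answer is otherwise trivially yes.

\section{Many-to-Many Matchings}

For each attitude we first prove hardness and then show that the number of sensitive agents used is the smallest possible.

\subsection{Neutral Stability}

Call a match \emph{bad} if one of its endpoints values it negatively, and \emph{good} if it is neither bad nor null. Under neutrality, one agent can block by cutting a bad match, and two agents can block by forming a good one. Therefore
\begin{equation}\label{eq:goodbad}
\text{a neutral stable matching contains every good match and no bad match.}
\end{equation}
Gifts are thus always present, but a coalition may still cut them for the sake of their externalities. The following example shows how this creates conflicts between potential members.

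\begin{example}\label{ex:conflict}
Suppose that the gifts $d\to w$ and $w\to m$ are present, and that $w$ and $m$ have their maximum utilities. A blocking coalition $B$ can cut the first gift only if $w\notin B$. It can cut the second only if $m\notin B$, and hence $w\in B$. So at most one gift is cut, and neither is cut if $m,w\in B$.
\end{example}

\begin{theorem}\label{thm:mn}
For many-to-many matchings, nonemptiness of the neutral stable set is $\Sp$-complete, even with unit values and two sensitive agents.
\end{theorem}

\begin{proof}
Let $(H,r,K)$ be an instance of \textit{Clique Interdiction}. Let $\bar E$ be the set of nonadjacent pairs $(i,j)$ with $i<j$, and put $T=|\bar E|+K$. The sensitive agents are $a\in M$ and $b\in W$. We write the externalities of a match as a pair, listing the value for $a$ first. The remaining agents form two groups.
\begin{itemize}
\item \emph{Graph agents.} For $i\in V$ there are agents $m_i\in M$ and $w_i\in W$, and $e_i=(m_i,w_i)$ is null with externalities $(1,-1)$. For $(i,j)\in\bar E$ there is an agent $d_{ij}\in M$, and there are gifts $d_{ij}\to w_j$ and $w_j\to m_i$, each with externalities $(-1,1)$.
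\item \emph{Switch agents.} There are agents $s\in M$ and $t\in W$, a payment $t\to s$, and two directed paths $P_1,P_2$ of payments from $s$ to $t$. Each path has its own new internal agents, and its length is the least odd number that is at least $T+r+3$. We place externalities from $\{-1,0,1\}$ on the paths so that they sum to $(1-T,\,T+2)$ on $P_1$ and to $(r+3,\,-r)$ on $P_2$.
\end{itemize}
All other matches are barred, including $(a,b)$. For $k\in\{1,2\}$, let $C_k$ consist of $(a,b)$, the payment $t\to s$, and the path $P_k$. Forming $C_k$ leaves the utility of every ordinary agent unchanged. It changes the utilities of $a$ and $b$ by
\begin{equation}\label{eq:switch}
(-T,\;T+1)\ \text{ if } k=1,\qquad (r+2,\;-r-1)\ \text{ if } k=2.
\end{equation}

Suppose that $X$ solves the instance. Let $\A$ consist of all gifts and the matches $e_i$ with $i\in X$, and assume that $(B,\A')$ blocks $\A$. Graph agents have their maximum utilities in $\A$, so none of them gains or forms a barred match. Switch agents are unmatched in $\A$, and each has nonnegative utility in $\A'$, whether or not it is in $B$. Payments cancel in the sum of their utilities, while barred matches contribute negatively. Hence every switch agent has utility zero in $\A'$, has no barred match, and makes as many payments as it receives. Since $s$ can receive only one payment, $\A'$ contains either no payments, or exactly the payment $t\to s$ and one of the paths.

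The member who gains is thus $a$ or $b$, and the only action left to it is to form $(a,b)$. So both are in $B$. Let $(\delta,-\delta)$ be the change in their utilities caused by matches between graph agents. If no payments form, their total changes are $(\delta-1,-\delta-1)$, and one of them loses. Only cutting a match $e_i$ with $i\in X$ can contribute negatively to $\delta$, so $\delta\geq-r$, and $b$ loses if $C_2$ forms. Thus $C_1$ forms, and $\delta\geq T$ by~\eqref{eq:switch}.

Let $S=\{i\notin X: e_i\in\A'\}$, and let $\bar E(S)$ be the set of pairs of $\bar E$ inside $S$. For $i\in S$ we have $m_i,w_i\in B$. By Example~\ref{ex:conflict}, at most one gift is cut for each pair in $\bar E$, and none for a pair in $\bar E(S)$. Therefore
\[
|\bar E|+K\leq\delta\leq|S|+|\bar E|-|\bar E(S)|.
\]
Removing from $S$ one vertex of each pair in $\bar E(S)$ leaves a clique of $H-X$ of size at least $K$. This contradiction shows that $\A$ is stable.

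Conversely, let $\A$ be stable. By~\eqref{eq:goodbad}, it consists of all gifts and the matches $e_i$ with $i\in X$, for some $X\subseteq V$. If $|X|>r$, let the endpoints of $C_2$ form it, while $r+1$ of the agents $m_i$ with $i\in X$ cut $e_i$. Then $a$ gains one unit and all other members are indifferent, which contradicts stability. So $|X|\leq r$.

Suppose that $H-X$ has a clique $S$ of size $K$. Consider the coalition consisting of the endpoints of $C_1$, the agents $m_i,w_i$ with $i\in S$, and the agents $d_{ij}$ with $j\notin S$. It forms $C_1$ and the matches $e_i$ with $i\in S$. For each $(i,j)\in\bar E$ it also cuts one gift. If $j\notin S$, then $d_{ij}$ cuts its gift to $w_j$. If $j\in S$, then $i\notin S$, and $w_j$ cuts its gift to $m_i$. Every member acts, and only outsiders lose gifts. Here $\delta=T$, so $b$ gains one unit and all other members are indifferent. This again contradicts stability, so $X$ solves the instance.
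\end{proof}

With a single sensitive agent, only one matching needs to be tested.

\begin{theorem}\label{thm:conp}
For many-to-many matchings with arbitrary values and at most one sensitive agent, nonemptiness of the neutral stable set is coNP-complete. Hardness holds even without sensitive agents.
\end{theorem}

\begin{proof}
Let all agents other than $z$ be ordinary. Let $\A^*$ consist of the good matches and the null matches $e$ with $\Pi(e|z)>0$. We show that if any matching $\A$ is stable, then so is $\A^*$. This places the problem in coNP.

Assume that $(B,\A')$ blocks $\A^*$. Let $D$ be the set of non-null matches in $\A^*\sd\A'$, and put $g(y)=u(y,\A^*\sd D)-u(y,\A^*)$. Toggling a null match in $\A^*$ does not affect ordinary agents and cannot help $z$. Hence $g\geq0$ on $B$, and $g(y_0)>0$ for some $y_0\in B$.

Let $B_0$ be the set of members of $B$ that are endpoints of matches in $D$. By~\eqref{eq:goodbad}, $\A$ and $\A^*$ agree on non-null matches. So $(B_0,\A\sd D)$ is a deviation from $\A$ that changes utilities by $g$. As it does not block, $y_0\notin B_0$. An ordinary agent that is not an endpoint of a match in $D$ has $g=0$. Hence $y_0=z$, and $z$ acts in $(B,\A')$ by toggling a null match $e$ with some agent $y$. Since $\Pi(e|z)=0$, we have $e\notin\A^*$, so $e$ is formed and $y\in B$. The match $e$ has value zero for everyone. Thus $(B_0\cup\{z,y\},\,\A\sd D\sd\{e\})$ blocks $\A$, a contradiction.

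For hardness, take a \textit{Knapsack} instance~\cite{GJ} with positive sizes $s_i$, values $v_i$, capacity $C$, and goal $K$. Let $M=\{m_1,m_2\}$ and $W=\{y_1,\ldots,y_n,w\}$. There are no externalities, and the values for the endpoints, in the order written, are
\[
(m_2,y_i):(v_i,-1),\quad (m_1,y_i):(-s_i,1),\quad (m_1,w):(C,-1),\quad (m_2,w):(-K,2).
\]
All matches are bad, so only the empty matching can be stable. If $S$ solves the instance, then forming all matches of $w$ and of the agents $y_i$ with $i\in S$ blocks it. Conversely, suppose that it is blocked through $\A'$, so that all utilities in $\A'$ are nonnegative. The presence of any of the first three displayed matches forces the next one. Hence $(m_2,w)\in\A'$, and the utilities of $m_1$ and $m_2$ show that $\{i:(m_2,y_i)\in\A'\}$ is a solution.
\end{proof}

\subsection{Pessimistic Stability}

Property~\eqref{eq:goodbad} can fail under pessimism: an agent may keep making a payment because it fears losing a gift. A stable matching can therefore encode a choice through its payments, and one sensitive agent turns out to be enough.

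\begin{theorem}\label{thm:mp}
For many-to-many matchings, nonemptiness of the pessimistic stable set is $\Sp$-complete, even with unit values and one sensitive agent.
\end{theorem}

\begin{proof}
Let $(H,r,K)$ be an instance of \textit{Clique Interdiction}, and let $J_i$ be the set of vertices $j\neq i$ that are not adjacent to $i$. The side $M$ contains the sensitive agent $z$ and agents $b,d,m_1,\ldots,m_n,s_1,\ldots,s_r$. The side $W$ contains $c,h,d',w_1,\ldots,w_n$. In addition there are \emph{helpers}: we introduce a new one, on the appropriate side, for each match below that calls for one. A match is \emph{liked} if it has value $1$ for $z$, and \emph{disliked} if it has value $-1$ for $z$. The matches are:
\begin{itemize}
\item gifts $b\to c$ and $m_i\to c$, and payments $c\to s_k$, $s_k\to h$, and $h\to m_i$, for $i\in V$ and $1\leq k\leq r$;
\item liked null matches $(b,w_i)$ and $(m_j,w_i)$, for $i\in V$ and $j\in J_i$, and $K-1$ liked null matches between $b$ and helpers;
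\item disliked null matches $(m_i,w_i)$, for $i\in V$;
\item disliked gifts from helpers: one to each $w_i$, $|J_i|$ to each $m_i$, and $n$ to $b$.
\end{itemize}
All other matches have value zero for everyone. In any coalition containing $d$ and $d'$, all members can therefore act at no cost, by toggling matches with these two agents.

For a coalition $B$, let $F(B)$ be the number of liked matches inside $B$, minus the number of disliked gifts whose recipient is in $B$, minus the number of indices $i$ with $m_i,w_i\notin B$. Write $[y]=1$ if $y\in B$ and $[y]=0$ otherwise. Then
\begin{align}
F(B)&\leq (K-1)[b]+\sum_{i\in V}\Big(([w_i]-1)\Big([b]+\sum_{j\in J_i}[m_j]\Big)-[w_i]-(1-[m_i])(1-[w_i])\Big)\notag\\
&=(K-1)[b]-n+\sum_{i\in V}(1-[w_i])\Big([m_i]-[b]-\sum_{j\in J_i}[m_j]\Big),\label{eq:F}
\end{align}
with equality when $B$ contains all helpers. In particular, $F(N)=K-1-n$.

Suppose that $X$ solves the instance. Let $\A$ consist of all gifts, all liked matches, the payments $c\to s_k\to h$ for $k\leq|X|$, and the payments $h\to m_i$ for $i\in X$. Then $u(z,\A)=K-1-n$. Say that the gift $m_i\to c$ is \emph{owned} by $m_i$ when $i\in X$, and that every other gift is owned by its recipient. The utility of each ordinary agent in $\A$ is the number of gifts that it owns.

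Assume that $(B,\A')$ blocks $\A$, and let $\A^\circ$ be the set of matches of $\A'$ inside $B$. This is a reaction, so $u(y,\A)\leq u(y,\A^\circ)$ for each ordinary member $y$. Sum these inequalities. The left side counts the gifts owned by members. The right side counts the gifts in $\A^\circ$, because payments cancel. Every gift in $\A^\circ$ is owned by a member, so all the inequalities are tight. Thus no ordinary member gains, and every gift owned by a member lies in $\A^\circ$.

It follows that $z$ is a member and gains. Adding to $\A^\circ$ all matches $(m_i,w_i)$ between outsiders gives a reaction in which $z$ has utility at most $F(B)$. So $F(B)\geq K-n$. If $b\in B$, every term of the sum in~\eqref{eq:F} is nonpositive, which is impossible. Hence $b\notin B$. As $c$ owns the gift $b\to c$, we get $c\notin B$. As $m_i$ owns the gift $m_i\to c$ for $i\in X$, these agents $m_i$ are outsiders too. Each term of the sum in~\eqref{eq:F} is at most one, and the $i$th term is positive only if $m_i\in B$ and $m_j\notin B$ for all $j\in J_i$. The positive terms therefore index a clique of $H-X$. There are at least $K$ of them, a contradiction. So $\A$ is stable.

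Conversely, let $\A$ be stable. It contains every gift. Otherwise $N\setminus\{z\}$ would block by adding a missing one, since the matches of the sole outsider $z$ have no value for anyone. Consequently $u(z,\A)\leq K-1-n$. Let $X$ be the set of indices $i$ for which $\A$ contains $h\to m_i$. Agent $h$ receives at most $r$ payments, and can secure utility zero by cutting all its matches. So $|X|\leq r$.

Suppose that $H-X$ has a clique $S$ of size $K$. Let $B$ consist of $z,d,d'$, all helpers, the agents $m_i$ with $i\in S$, and the agents $w_i$ with $i\notin S$. Its members act through $d$ and $d'$. Among their other matches, they keep or form exactly the liked matches inside $B$ and the gifts from helpers to members. No ordinary member loses, since each keeps all the gifts it receives and none receives a payment in $\A$. Every disliked match has an endpoint in $B$, so no reaction can add one. The estimate of $z$ is therefore at least $F(B)$, which equals $K-n$ by~\eqref{eq:F}. Thus $B$ blocks, a contradiction, and $X$ solves the instance.
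\end{proof}

\begin{theorem}\label{thm:zero}
In a many-to-many game with unit values and no sensitive agents, the neutral and pessimistic stable sets are nonempty.
\end{theorem}

\begin{proof}
Take the set of all good matches. Cutting one of them helps nobody. Any other match has total value at most zero for its two endpoints, both of which must belong to a coalition that forms it. So no deviation increases the total utility of its members. The matching is neutral stable, and hence pessimistic stable.
\end{proof}

Table~\ref{tab:many} collects the results of this section.

\begin{table}[ht]
\centering
\caption{Nonemptiness for Many-to-Many Matchings}\label{tab:many}
\begin{tabular}{||l||c|c|c||}
\hline\hline
\textit{Sensitive agents} & $0$ & $1$ & $2$ or more\\ \hline
Neutral, unit values & always nonempty & in coNP & $\Sp$-complete\\
Neutral, arbitrary values & coNP-complete & coNP-complete & $\Sp$-complete\\
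Pessimistic, unit values & always nonempty & $\Sp$-complete & $\Sp$-complete\\
\hline\hline
\end{tabular}
\end{table}

\section{One-to-One Matchings}

In the one-to-one setting, an agent that acts loses its old match, if it had one. After a deviation, each member is unmatched or has a new partner inside the coalition. Hence the neutral and pessimistic estimates of an ordinary member coincide.

We need matches that are available to deviators but never occur in a stable matching. A null match $(c,s)$ is \emph{anchored} if there is a gift $s\to t$, called its \emph{anchor}, such that $s$ and $t$ are ordinary and neither values any other match positively. In our constructions, every anchored match comes with its own new agents $s\in W$ and $t\in M$.

\begin{lemma}\label{lem:anchor}
Under either attitude, a stable one-to-one matching contains every anchor, no anchored match, and no barred match with an ordinary endpoint. It does not leave both endpoints of a gift between ordinary agents unmatched.
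\end{lemma}

\begin{proof}
If an anchor $s\to t$ is absent, then $s$ and $t$ have utility at most zero and block by forming it. The same applies to a gift between unmatched ordinary agents. An anchor excludes its anchored match. Finally, an ordinary endpoint of a barred match blocks by cutting it.
\end{proof}

\subsection{Neutral Stability}

With nonnegative values, the complete many-to-many matching is always stable. For one-to-one matchings, in contrast, the values $0$ and $1$ already give the full hardness. A single reduction covers both attitudes.

\begin{theorem}\label{thm:01}
Consider one-to-one games with values in $\{0,1\}$ in which each agent values at most four matches positively. It is $\Sp$-hard to distinguish games whose neutral stable set is nonempty from games whose pessimistic stable set is empty. In particular, nonemptiness of either set is $\Sp$-complete for these games.
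\end{theorem}

\begin{proof}
Let $\varphi(x,y)$ be an instance of \textit{Quantified Satisfiability} with at least two clauses. In this proof, an agent \emph{values} a match if the match is worth $1$ to it. All values not mentioned are zero, and an agent that values nothing is \emph{indifferent}.

A \emph{gate} is an agent in $M$ with a \emph{home} match, joining it to a new indifferent agent, and with one or two \emph{outputs}, which are anchored matches having the gate as an endpoint. Certain other matches are designated as its \emph{inputs}. An \emph{OR gate} values its home and its inputs. An \emph{AND gate} has one output and two inputs, and values its home, its inputs, and the anchor of its output. The game consists of the following parts, where $\tau$ is the output defined in the fourth item.
\begin{itemize}
\item For each $x_i$, three indifferent agents carry two \emph{choice} matches $e_i^0,e_i^1$ with a common endpoint. For $\sigma\in\{0,1\}$ there is an AND gate with inputs $e_i^\sigma$ and $\tau$. Its output represents the literal $x_i=\sigma$.
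\item For each $y_j$ there is an OR gate with the single input $\tau$. Its two outputs represent the literals $y_j=0$ and $y_j=1$.
\item For each clause there is an OR gate with one output. Its inputs are the outputs representing the literals of the clause.
\item A binary tree of AND gates combines the outputs of all clause gates. The output of its root is $\tau$.
\item An agent $o\in M$ values only $\tau$, and there is a further indifferent agent $o'\in W$.
\end{itemize}
Every agent values at most four matches.

Suppose that $\varphi(x,y)$ is false for all $y$. Let $\A$ consist of all homes, all anchors, and the matches $e_i^{1-x_i}$. Assume that $(B,\A')$ blocks $\A$ under neutrality. A gate with an output in $\A'$ belongs to $B$ and has lost its home. If it is an AND gate, it has also lost the value of the anchor. So an OR gate with an output in $\A'$ needs an input in $\A'\setminus\A$, and such an AND gate needs both inputs in $\A'\setminus\A$.

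If $\A'$ contains any output, then by following inputs we reach a literal output in $\A'$, and so $\tau\in\A'$. Following inputs from $\tau$, we find that every clause has a literal whose output is in $\A'$. The literal $x_i=\sigma$ can have its output in $\A'$ only if $e_i^\sigma\notin\A$, that is, only if it agrees with the assignment $x$. For each $y_j$, at most one of its two outputs is in $\A'$. These literals thus extend to an assignment $y$ that satisfies $\varphi(x,y)$, a contradiction.

So $\A'$ contains no output, and the only new matches that anyone values are choice matches. They are valued only by gates, each gate values at most one of them, and a gate in $B$ loses its home. Hence no member gains, and $\A$ is neutral stable.

Now suppose that for every $x$ some $y$ satisfies $\varphi(x,y)$, and assume that $\A$ is pessimistic stable. By Lemma~\ref{lem:anchor}, it contains no output. Choose $x$ with $e_i^{x_i}\notin\A$ for all $i$, and choose $y$ satisfying $\varphi(x,y)$. Let $D$ consist of the matches $e_i^{x_i}$, the outputs of the true literals, and the outputs of all clause and tree gates. These matches are disjoint and absent from $\A$. Let their endpoints cut their old matches and form $D$. Agent $o$ joins by cutting its match or, if it has none, by matching with $o'$, who then joins as well.

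In $\A$, each participating OR gate has utility at most one and each participating AND gate has utility at most two. They obtain at least these amounts from their inputs in $D$. No reaction can remove a match of $D$, and all values are nonnegative, so no member loses. Agent $o$ improves from zero to one. Thus $\A$ is blocked under pessimism, a contradiction.
\end{proof}

This reduction uses many sensitive agents. The next two theorems show that their number can be reduced to two at the price of large values, and that this is the best possible. Their proofs are in the Appendix.

\begin{theorem}\label{thm:two}
For one-to-one matchings with arbitrary values, nonemptiness of the neutral stable set is $\Sp$-complete, even with two sensitive agents.
\end{theorem}

\begin{theorem}\label{thm:upper}
Fix $k$, and consider one-to-one games with at most $k$ sensitive agents.
\begin{itemize}
\item[(a)] If $k\leq1$, then membership in the neutral stable set is in P, and nonemptiness is in NP.
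\item[(b)] If values are written in unary, then membership in the neutral stable set is in coRP, and nonemptiness is in MA.
\end{itemize}
In neither case is nonemptiness $\Sp$-hard, unless $\Sp=\Pi_2^p$.
\end{theorem}

\subsection{Pessimistic Stability}

Without sensitive agents the two attitudes coincide, so nonemptiness of the pessimistic stable set is in NP by Theorem~\ref{thm:upper}. One sensitive agent changes this, because it has to choose its coalition so that the outsiders cannot form many harmful matches. The use of an incidence graph below is inspired by the work of Joret and Vetta~\cite{JV} on reducing the size of a maximum matching.

\begin{theorem}\label{thm:op}
For one-to-one matchings, nonemptiness of the pessimistic stable set is $\Sp$-complete, even with unit values and one sensitive agent.
\end{theorem}

\begin{proof}
Let $(H,r,K)$ be an instance of \textit{Clique Interdiction}, and put $L=n-r+K$. The game consists of:
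\begin{itemize}
\item the sensitive agent $z\in M$ and an agent $z'\in W$, joined by a null match;
\item $L+1$ disjoint anchored matches between new agents, each of value $1$ for $z$;
\item an agent $m_e\in M$ for each $e\in E$, and a set $D\subseteq W$ of $|E|-\binom K2$ agents, with a null match between each $m_e$ and each agent of $D$;
\item for each $i\in V$, agents $p_i,p_i'\in M$ and $q_i,q_i',w_i\in W$, with a cycle of gifts $p_i\to q_i\to p_i'\to q_i'\to p_i$;
\item a set $R\subseteq W$ of $n-r$ further agents.
\end{itemize}
All other matches are barred. Some barred matches, called \emph{threats}, have value $-1$ for $z$. They are $(m_e,w_i)$ and $(m_e,q_i)$ for $i\in e$, and $(p_i,\rho)$ for $i\in V$ and $\rho\in R$. For a coalition $B$, let $\nu(B)$ be the largest number of disjoint threats between outsiders.

Suppose that $X$ solves the instance. Let $\A$ consist of all anchors, the gifts $p_i\to q_i$ and $p_i'\to q_i'$ for $i\in X$, and the gifts $q_i\to p_i'$ and $q_i'\to p_i$ for $i\notin X$. Then $u(z,\A)=0$. Assume that $(B,\A')$ blocks $\A$. An agent that receives a gift in $\A$ has no other match of positive value, so it is an outsider. Every gift absent from $\A$ comes from such an agent, so no new gift forms. No barred match forms either, as it would hurt an ordinary endpoint. Thus no ordinary member gains, and $z$ is a member that gains. Its estimate is at most $L+1-\nu(B)$, so $\nu(B)\leq L$.

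The outsiders include all of $R$, all $w_i$, the agents $q_i$ with $i\in X$, and the agents $p_i$ with $i\notin X$. There are at least $n-r$ agents of the last kind, which gives $n-r$ disjoint threats with $R$. Let $F=\{e\in E:m_e\notin B\}$. Each $m_e\in B$ needs its own partner in $D$, so $|F|\geq\binom K2$.

Consider the threats between $\{m_e:e\in F\}$ and $\{w_i:i\in V\}\cup\{q_i:i\in X\}$. At most $K$ of them are disjoint, so by K\H{o}nig's theorem they have a vertex cover $C$ with $|C|\leq K$. Let $S=\{i:w_i\in C\}$ and $j=|S|$. Every $e\in F$ with $m_e\notin C$ lies inside $S$, so
\[
\binom K2\leq|F|\leq K-j+\binom j2.
\]
The right side is convex in $j$. Since $K\geq4$, it is smaller than $\binom K2$ both at $j=0$ and at $j=K-1$. Hence $j=K$ and $C=\{w_i:i\in S\}$. It follows that $S$ is a clique with edge set $F$. If some $i\in S$ were in $X$, a threat $(m_e,q_i)$ with $e\in F$ would be uncovered. So $S$ is a clique of size $K$ in $H-X$. This contradiction shows that $\A$ is stable.

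Conversely, let $\A$ be stable. By Lemma~\ref{lem:anchor}, it contains no barred or anchored match, so $u(z,\A)=0$. By the same lemma, it restricts to a maximal, and hence perfect, matching of each cycle of gifts. Let $Y$ be the set of indices $i$ for which $\A$ contains $p_i\to q_i$. Choose $X\subseteq Y$ with $|X|=\min(|Y|,r)$, and suppose that $H-X$ has a clique $S$ of size $K$. Consider the following deviation.
\begin{itemize}
\item Agents $z$ and $z'$ toggle their match, and all anchored matches are formed by their endpoints.
\item For $i\in Y$, agent $p_i$ cuts its gift to $q_i$. For $i\notin Y$, agent $q_i$ cuts its gift to $p_i'$.
\item Each of the $|D|$ agents $m_e$ with $e\not\subseteq S$ acts. Those that are matched in $\A$ cut their matches. The others match with distinct agents of $D$, who leave any previous partners.
\end{itemize}
Let $B$ be the set of agents performing these actions. Its ordinary members have utility zero before and after. Among outsiders, at most $\min(n-|Y|,n-r)$ disjoint threats involve $R$. Every other threat between outsiders has an endpoint $w_i$ with $i\in S$, or an endpoint $q_i$ with $i\in S\cap Y\subseteq Y\setminus X$. Therefore
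\[
\nu(B)\leq\min(n-|Y|,\,n-r)+K+\max(0,\,|Y|-r)=L.
\]
The estimate of $z$ is at least $L+1-\nu(B)\geq1$, so the deviation blocks. This is a contradiction, and $X$ solves the instance.
\end{proof}

Table~\ref{tab:one} collects the results of this section.

\begin{table}[ht]
\centering
\caption{Nonemptiness for One-to-One Matchings (``c.'' stands for ``complete'')}\label{tab:one}
\begin{tabular}{||l||c|c|c|c||}
\hline\hline
\textit{Sensitive agents} & $0$ & $1$ & fixed $k\geq2$ & unbounded\\ \hline
Neutral, unit values & in NP & in NP & in MA & $\Sp$-c.\\
Neutral, arbitrary values & in NP & in NP & $\Sp$-c. & $\Sp$-c.\\
Pessimistic, unit or arbitrary values & in NP & $\Sp$-c. & $\Sp$-c. & $\Sp$-c.\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}

The closest work is that of Br\^{a}nzei \emph{et al.}~\cite{BMRLJ}, with conference version~\cite{BMRLJ13}. Besides the model and the NP-hardness results, \cite{BMRLJ} gives coNP-completeness of membership and the inclusion of the neutral stable set in the pessimistic one. Its first reduction already has two sensitive agents with opposing interests in null matches, and uses negative values to restrict how they can act. Theorems~\ref{thm:mn} and~\ref{thm:two} build on both ideas. We are not aware of earlier $\Sp$-hardness results for this model. Sasaki and Toda~\cite{ST} and Pycia and Yenmez~\cite{PY} study the existence of stable matchings under more general externalities.

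Woeginger~\cite{Woeginger} proved that core nonemptiness is $\Sp$-complete for additive hedonic games, and Peters~\cite{Peters} extended this to the strict core and to sparse games. In those games an agent is unaffected by what happens outside its own coalition. Chen \emph{et al.}~\cite{CGH} obtain $\Sp$-completeness for stable matchings with diversity constraints, and Bir\'o and Cs\'aji~\cite{BC} prove hardness results for the strong core of many-to-many matchings with lexicographic preferences. The two gifts of Example~\ref{ex:conflict} play the role of Poljak's double subdivision of an edge~\cite{Poljak}.

\section{Discussion}

We have determined the complexity of nonemptiness of the neutral and pessimistic stable sets. For unit values we have also found how many sensitive agents are needed for $\Sp$-hardness, provided that the polynomial hierarchy does not collapse. This separates two attitudes for which the previously known bounds were identical. With one sensitive agent, the pessimistic problem is $\Sp$-complete in both settings, while the neutral problem is in coNP for many-to-many matchings and in NP for one-to-one matchings.

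The entries of the tables marked ``in'' are only upper bounds, and we have not determined the exact complexity of these cases. We have also not treated pessimistic many-to-many games with large values and no sensitive agents. Finally, our reductions rely on indifferent agents being willing to join a deviation, as the definition in~\cite{BMRLJ} allows. The variant in which every deviator must gain strictly would need different constructions.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $(\alpha,\gamma,T)$ be an instance of \textit{Quantified Subset Sum} in which $\alpha$ has $n\geq1$ entries, and put $Q=1+|T|+2\sum_i|\alpha_i|+\sum_j|\gamma_j|$. The sensitive agents are $a\in M$ and $b\in W$, and externalities are written as in Theorem~\ref{thm:mn}.
\begin{itemize}
\item For each $i$ there are agents $m_i\in M$ and $w_i^0,w_i^1\in W$. For $\sigma\in\{0,1\}$, the match $e_i^\sigma$ is a gift $w_i^\sigma\to m_i$ with externalities $(Q+\sigma\alpha_i,\,-Q-\sigma\alpha_i)$.
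\item For each $j$ there is an anchored match $f_j$ between new agents, with externalities $(-\gamma_j,\gamma_j)$.
\item The match $(a,b)$ has value $nQ+T$ for $a$ and value $\frac12-nQ-T<0$ for $b$.
\end{itemize}
All other matches are barred. Doubling every value gives an equivalent integer game.

A neutral stable matching omits $(a,b)$, since $b$ would cut it. By Lemma~\ref{lem:anchor}, it is therefore of the form $\A_x$, consisting of all anchors and the gifts $e_i^{x_i}$, for some $0/1$ vector $x$. We show that $\A_x$ is blocked exactly when $\alpha\cdot x+\gamma\cdot y=T$ for some $y$.

Suppose that $(B,\A')$ blocks $\A_x$. Ordinary agents have their maximum utilities in $\A_x$, so none of them gains or forms a barred match. Hence $a$ or $b$ is a member, and it acts by forming $(a,b)$, so both are members. Let $y$ indicate which matches $f_j$ are in $\A'$. The utility of $a$ changes by the integer
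\[
\Delta=T-\alpha\cdot x-\gamma\cdot y+\sum_{e_i^\sigma\in\A'}(Q+\sigma\alpha_i),
\]
and that of $b$ changes by $\frac12-\Delta$. Thus $\Delta=0$. By the choice of $Q$, the last sum must be empty, and so $\alpha\cdot x+\gamma\cdot y=T$.

Conversely, given such a vector $y$, let $a$ and $b$ match, let each $w_i^{x_i}$ cut its gift, and let the endpoints of each $f_j$ with $y_j=1$ form it. Agent $b$ gains $\frac12$ and every other member is indifferent, so $\A_x$ is blocked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use two facts about general graphs. A perfect matching of maximum weight can be found in polynomial time~\cite{Edmonds}. Deciding whether there is a perfect matching of a prescribed weight is in RP when the weights are integers written in unary (\cite{MVV}; see \cite[Section 2.2]{EHTW}).

Given $\A$, first test whether an ordinary agent blocks by cutting its match, or two ordinary agents block by matching with each other. Assume that neither happens. Then in any blocking deviation, each member who gains is sensitive or is the new partner of a sensitive member.

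A \emph{plan} specifies a nonempty set of sensitive members and, for each of them, either a new partner or that it gives up its current match and stays unmatched. We require that these choices are consistent with a one-to-one matching, that every sensitive partner is among the specified members, and that no ordinary partner loses. There are $O(|N|^k)$ plans. Fix one, and let $Z$ consist of its sensitive members and their new partners.

Let $\Gamma$ be the graph on $N\setminus Z$ with two kinds of edges. The \emph{old} edges are the matches of $\A$ inside $N\setminus Z$. The \emph{new} edges are the matches outside $\A$ between ordinary agents that give each endpoint at least its current utility. An old edge is \emph{firm} if each of its ordinary endpoints values it positively. A \emph{completion} is a matching of $\Gamma$ that covers at least one endpoint of every firm edge.

We claim that the outcomes of deviations that follow the plan and hurt no ordinary member are exactly the unions of the planned matches with a completion. In such an outcome, every unplanned match is an edge of $\Gamma$. If both endpoints of a firm edge were unmatched, one of them would be a member. Being outside $Z$, it would be ordinary, and it would lose. Conversely, given a completion, let $B$ contain $Z$ and the endpoints of the new edges used. For each old edge with both endpoints uncovered, add an ordinary endpoint that values it at most zero, which exists because the edge is not firm. This gives a deviation of the required kind, and proves the claim.

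Whether such a deviation blocks depends only on the plan and on the total value of the completion for each sensitive member. To search for suitable totals, we express completions as perfect matchings. For every firm edge, add a new vertex adjacent to its two endpoints, and call the resulting graph $\Gamma'$. Completions are exactly the restrictions to $\Gamma$ of the matchings of $\Gamma'$ that cover both endpoints of every firm edge. Now take a second copy of $\Gamma'$, and join each vertex that is not an endpoint of a firm edge to its copy. Completions are exactly the restrictions to the original $\Gamma$ of the perfect matchings of this final graph. Give value zero to all its edges outside the original $\Gamma$.

For (a), there is at most one sensitive member, so it suffices to test a completion of maximum value for that member. This takes polynomial time for each plan.

For (b), every total lies in $[-U,U]$, where $U=|N|\max_{e,z}|\Pi(e|z)|$. Encode the vector $(c_1,c_2,\ldots)$ of values for the sensitive members as $\sum_i c_i(2U+1)^{i-1}$. This map is additive, and injective on integer vectors with entries in $[-U,U]$. For fixed $k$, the resulting weights are polynomially bounded, and there are polynomially many vectors of totals. For each plan and each vector that would make the deviation block, run the test for a perfect matching of that weight. This places instability in RP, and hence membership in coRP.

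A stable matching serves as a witness for nonemptiness, which is therefore in NP in case (a) and in MA in case (b). The last statement follows from $\mathrm{NP}\subseteq\mathrm{MA}\subseteq\Pi_2^p$~\cite{BM}.
\end{proof}

\end{document}
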